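\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bbm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\LRA}{\mathrm{LRA}}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bP}{\mathbf P}
\newcommand{\bI}{\mathbf I}
\newcommand{\bG}{\mathbf G}
\newcommand{\bR}{\mathbf R}
\newcommand{\bM}{\mathbf M}
\newcommand{\bdel}{\boldsymbol\delta}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\ind}{\mathbbm 1}
\newcommand{\pa}{p_{\mathrm a}}
\newcommand{\pb}{p_{\mathrm b}}
\newcommand{\pe}{p_{\mathrm e}}
\newcommand{\phb}{p_{\mathrm h}^{\mathrm b}}
\newcommand{\phe}{p_{\mathrm h}^{\mathrm e}}
\newcommand{\T}{\mathsf T}
\allowdisplaybreaks

\begin{document}

\title{Legitimate Reconstruction Advantage for Finite Ergodic Markov Sources: A Short Proof by One-Step Recursions}
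\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the monitoring of a finite-state ergodic Markov source by a legitimate receiver and an eavesdropper. Updates are sent under a randomized stationary policy over memoryless erasure links with positive success probabilities, and each receiver holds the last value it received. For this model, Li and Pappas found the joint stationary distribution of the source and the two reconstructions, and from it the probability and persistence of legitimate reconstruction advantage (LRA). Their proof sums over the ages of the information at both receivers. We give a shorter proof that uses no ages. Splitting on the reception outcome of a single slot gives two linear recursions, one for a single receiver and one for the pair. An elementary contraction lemma then yields the stationary distribution together with convergence from every initial state. A third recursion of the same form gives the persistence formula. We also prove that, for fixed independent links, the rare-transmission factorization of both LRA metrics holds for every finite ergodic source with at least two states. It was previously proved for two-state and uniform-transition sources.
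\end{abstract}

\section{Introduction}
In remote monitoring, a status update is useful to the extent that it helps its receiver track an evolving source~\cite{KouPap}. On a wireless link, the same update may also help an eavesdropper. Li and Pappas~\cite{LiPap} measure the resulting tradeoff by \emph{legitimate reconstruction advantage} (LRA), the event that the intended receiver holds the current source state and the eavesdropper does not. Their main theorem is a closed form for the joint stationary distribution of the source and both reconstructions~\cite[Thm.~1]{LiPap}. Their metric formulas and policy optimization are built on it.

Two approaches to such distributions appear in earlier work. The first conditions on the age of information. It was used for two receivers and a binary source in~\cite{LiPapCRA}, and for a general finite ergodic source in~\cite{LiPap}; these are the only earlier proofs of the theorem that we know. One finds the limiting distribution of the pair of ages, which is a Markov chain on an infinite state space, multiplies it by the distribution of the source at three times, and sums over both ages. Each of these steps has three cases, according to how the ages compare. Ergodicity of the joint process is established by a separate argument.

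The second approach solves balance equations. For one receiver, Salimnejad \emph{et al.}~\cite{SalKouPap} analyze the chain formed by a structured source and its reconstruction. Elessawy and Pappas~\cite[Thm.~1]{ElePap} simplify the balance equations of a binary source by substituting the known source marginal, and Liyanaarachchi \emph{et al.}~\cite[App.~D]{LiyUluAka} do likewise in continuous time. These calculations treat a single monitor, so they do not give the dependence between two reconstructions.

Our proof carries that substitution one level further, and draws on ideas familiar from other settings. The invariant distribution of a Markov process with restart is given by a resolvent~\cite{AvrPiuZha}, and the forward equations of nested resetting processes can be solved level by level~\cite[Sec.~2.2]{BriEtAl}. For persistence we use a discrete-time form of the device of Yates and Kaul~\cite{YatKau}, who track the expectation of an age multiplied by the indicator of a discrete state.

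We ask \emph{(i) whether the joint distribution can be obtained without the ages}, and \emph{(ii) whether the same argument also gives the LRA metrics}. We keep the model of~\cite{LiPap}: a finite ergodic source, randomized stationary (RS) transmission, memoryless erasures, positive update probabilities, and zero-order-hold (ZOH) reconstruction. The contributions are as follows.

(1) We prove the stationary distribution theorem in full from two one-step recursions (Theorem~\ref{thm:stationary}). The key observation is that an update erases the value its receiver held before. Hence, if either receiver updates, the new joint state depends on at most one old reconstruction, and the two-receiver problem reduces to the one-receiver problem. Ergodicity of the joint process follows from the same calculation.

(2) We derive the LRA probability and persistence~\cite[Thm.~2]{LiPap} with one more recursion of the same form (Theorem~\ref{thm:metrics}).

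(3) For fixed independent links, we prove the rare-transmission limits of~\cite[Thm.~3]{LiPap} for every finite ergodic source with at least two states (Theorem~\ref{thm:rare}). This extension was suggested in~\cite{LiPap} on numerical evidence.

No result of~\cite{LiPap} is assumed. The one theorem we quote is the convergence theorem for finite ergodic Markov chains, and we apply it only to the source.

\section{System Model}\label{sec:model}
This section recalls the model and the metrics of~\cite{LiPap}, largely in the same notation. A transmitter (Alice) reports a source to a legitimate receiver (Bob, index $\mathrm b$) and is overheard by an eavesdropper (Eve, index $\mathrm e$). Slots are numbered $t=1,2,\ldots$. We write $\bI$ for an identity matrix and $\mathbf 1$ for an all-ones column vector.

\subsection{Monitoring Model}
\subsubsection{Source}
The source $\{X_t\}$ is an ergodic (irreducible and aperiodic) Markov chain on $\mathcal N=\{1,\ldots,N\}$ with $N\ge2$.\footnote{For $N=1$, Theorem~\ref{thm:stationary} and its proof are unchanged, and both metrics are zero.} It has transition matrix $\bQ$ and stationary distribution $\mathbf v=[v_1,\ldots,v_N]^\T$. The convergence theorem~\cite[Thm.~4.9]{LevPer} gives
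\begin{equation}
    \lim_{k\to\infty}\bQ^k=\mathbf 1\mathbf v^\T.
    \label{eq:source}
\end{equation}
In particular, $\Pr[X_t=x]\to v_x$ for every initial distribution.

\subsubsection{Transmission and Channel}
Alice sends $X_t$ when $A_t=1$, and the link to receiver $r\in\{\mathrm b,\mathrm e\}$ delivers it when $H_t^r=1$. The variables $A_t$, $H_t^{\mathrm b}$, and $H_t^{\mathrm e}$ are Bernoulli with means $\pa,\phb,\phe\in(0,1]$. They are independent of each other, across slots, and of the source. Put $U_t^r\triangleq A_tH_t^r$, and call $U_t\triangleq(U_t^{\mathrm b},U_t^{\mathrm e})$ the reception outcome. Its probabilities $\lambda_{ij}\triangleq\Pr[U_t=(i,j)]$ are
\begin{equation}
\begin{aligned}
    \lambda_{11}&=\pa\phb\phe, &
    \lambda_{10}&=\pa\phb(1-\phe),\\
    \lambda_{01}&=\pa(1-\phb)\phe, &
    \lambda_{00}&=1-\lambda_{11}-\lambda_{10}-\lambda_{01}.
\end{aligned}
\label{eq:lambda}
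\end{equation}
Thus Bob updates with probability $\pb\triangleq\lambda_{11}+\lambda_{10}>0$, and Eve with probability $\pe\triangleq\lambda_{11}+\lambda_{01}>0$.

\subsubsection{Reconstruction}
Under ZOH, receiver $r$ holds
\begin{equation}
    \hat X_{t+1}^r=
    \begin{cases}
        X_{t+1}, & U_{t+1}^r=1,\\
        \hat X_t^r, & U_{t+1}^r=0.
    \end{cases}
    \label{eq:zoh}
\end{equation}
The joint state is $S_t\triangleq(X_t,\hat X_t^{\mathrm b},\hat X_t^{\mathrm e})\in\mathcal N^3$, and $S_1$ may have any distribution. In each later slot, the source takes one step and the reception outcome is drawn afresh:
\begin{equation}
    \Pr[X_{t+1}=x,\,U_{t+1}=(i,j)\mid S_1,\ldots,S_t]
    =\lambda_{ij}[\bQ]_{X_t,x}.
    \label{eq:step}
\end{equation}
By \eqref{eq:zoh}, $S_{t+1}$ is a function of $(S_t,X_{t+1},U_{t+1})$. So \eqref{eq:step} shows that $\{S_t\}$ is a time-homogeneous Markov chain. We denote its transition matrix by $\bP$.

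\subsection{Advantage Metrics}
\begin{definition}
The advantage region is
\begin{equation*}
    \mathcal S_\LRA\triangleq\{(x,x,b):x,b\in\mathcal N,\ b\ne x\}.
\end{equation*}
The LRA status and run length in slot $t$ are
\begin{align}
    J_\LRA[t]&\triangleq\ind\{S_t\in\mathcal S_\LRA\},\nonumber\\
    D_\LRA[t]&\triangleq(D_\LRA[t-1]+1)\,J_\LRA[t],
    \label{eq:run}
\end{align}
with $D_\LRA[0]\triangleq0$.
\end{definition}

In words, $D_\LRA[t]$ counts the slots of the uninterrupted advantage, if any, that ends at $t$. The LRA probability $\bar J_\LRA$ and persistence $\bar D_\LRA$ are the time averages
\begin{align*}
    \bar J_\LRA&\triangleq\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[J_\LRA[t]],\\
    \bar D_\LRA&\triangleq\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[D_\LRA[t]].
\end{align*}

\section{General Stationary Characterization}\label{sec:general}
We begin with a standard fact about stable linear recursions. Applying it to one receiver and then to both gives the stationary distribution. Applying it to the run length gives the persistence.

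\subsection{System Analysis}
\begin{lemma}[Contraction]\label{lem:contraction}
Let $\bM$ be a nonnegative square matrix whose row sums are at most $c<1$. Then $\bI-\bM$ is invertible. If row vectors satisfy $\mathbf z_{t+1}=\mathbf z_t\bM+\mathbf u_t$ and $\mathbf u_t\to\mathbf u$, then $\mathbf z_t\to\mathbf u(\bI-\bM)^{-1}$.
\end{lemma}
\begin{IEEEproof}
Every row vector $\mathbf y$ satisfies $\|\mathbf y\bM\|_1\le c\|\mathbf y\|_1$. So $\mathbf y=\mathbf y\bM$ forces $\mathbf y=\mathbf 0$, and $\bI-\bM$ is invertible. The vector $\mathbf z\triangleq\mathbf u(\bI-\bM)^{-1}$ solves $\mathbf z=\mathbf z\bM+\mathbf u$, whence
\begin{equation*}
    \|\mathbf z_{t+1}-\mathbf z\|_1\le c\|\mathbf z_t-\mathbf z\|_1+\|\mathbf u_t-\mathbf u\|_1.
\end{equation*}
It follows that $\|\mathbf z_t-\mathbf z\|_1$ is bounded and that its limit superior $L$ satisfies $L\le cL$. Hence $L=0$.
\end{IEEEproof}

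By the lemma, we may define the resolvents
\begin{equation*}
    \bG_0\triangleq(\bI-\lambda_{00}\bQ)^{-1},\qquad
    \bG_r\triangleq(\bI-(1-p_r)\bQ)^{-1}
\end{equation*}
for $r\in\{\mathrm b,\mathrm e\}$. They commute with $\bQ$. The next result comprises Theorem~1 and Lemma~2 of~\cite{LiPap}.

\begin{theorem}[Stationary Distribution]\label{thm:stationary}
In the model of Section~\ref{sec:model}, for every distribution of $S_1$, the probability $\Pr[S_t=(x,a,b)]$ converges as $t\to\infty$ to
\begin{equation}
\begin{aligned}
    \pi(x,a,b)={}&\lambda_{11}\ind\{a=b\}\,v_a[\bG_0]_{a,x}\\
    &+\lambda_{10}\pe v_b[\bQ\bG_{\mathrm e}]_{b,a}[\bG_0]_{a,x}\\
    &+\lambda_{01}\pb v_a[\bQ\bG_{\mathrm b}]_{a,b}[\bG_0]_{b,x}.
\end{aligned}
\label{eq:pi}
\end{equation}
Moreover, $\pi$ is the only stationary distribution of $\{S_t\}$, and this chain has exactly one recurrent class, which is aperiodic.
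\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:stationary}.
\end{IEEEproof}

To read \eqref{eq:pi}, fix the pair $(a,b)$ of held values. An update can produce this pair in three ways: both receivers update, only Bob does, or only Eve does. The factors in front of $\bG_0$ are the stationary probabilities of these three events, and each involves at most one old reconstruction. The matrix $\bG_0$ then accounts for the motion of the source while neither receiver updates.

\subsection{Metric Analysis}
Let the column vector $\bpi_\LRA$ and the square matrix $\bP_\LRA$ be the restrictions of $\pi$ and $\bP$ to $\mathcal S_\LRA$. The following formulas are those of~\cite[Thm.~2]{LiPap}.

\begin{theorem}[LRA Metrics]\label{thm:metrics}
In the model of Section~\ref{sec:model}, for every distribution of $S_1$,
\begin{align}
    \bar J_\LRA&=\mathbf 1^\T\bpi_\LRA,\label{eq:J}\\
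    \bar D_\LRA&=\mathbf 1^\T\bigl(\bI-\bP_\LRA^\T\bigr)^{-1}\bpi_\LRA.\label{eq:D}
\end{align}
These values are also the limits of $\mathbb E[J_\LRA[t]]$ and $\mathbb E[D_\LRA[t]]$ as $t\to\infty$.
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:metrics}.
\end{IEEEproof}

Table~\ref{tab:comparison} shows what replaces each part of the original derivation.

\begin{table}[t]
\centering
\caption{Comparison of the Two Derivations.}
\label{tab:comparison}
\scriptsize
\begin{tabular}{p{0.17\columnwidth}p{0.43\columnwidth}p{0.22\columnwidth}}
\toprule
\textbf{Result} & \textbf{Argument in~\cite{LiPap}} & \textbf{Argument here}\\
\midrule
Stationary distribution &
Infinite-state age chain, three-time source distribution, and sum over both ages, each in three cases &
Lemma~\ref{lem:contraction} applied to \eqref{eq:one} and \eqref{eq:two}\\
\midrule
Ergodicity &
Separate reachability and return-time arguments &
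Read off from the limit\\
\midrule
Persistence &
Sum over paths, with an exchange of limit and series &
Lemma~\ref{lem:contraction} applied to \eqref{eq:three}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Correlated Links]
The proofs of Theorems~\ref{thm:stationary} and~\ref{thm:metrics} use \eqref{eq:source}, \eqref{eq:zoh}, \eqref{eq:step}, and $\pb,\pe>0$, but not the product form \eqref{eq:lambda}. Both theorems therefore allow any dependence between the two receptions within a slot, as long as $\pb,\pe>0$. This includes $\lambda_{11}=0$, whereas the ergodicity argument of~\cite{LiPap} uses $\lambda_{11}>0$.
\end{remark}

\section{Rare-Transmission Limits for General Sources}\label{sec:rare}
We now let $\pa\to0^+$. In~\cite{LiPap}, this limit is computed from algebraic expressions specific to two-state and uniform-transition sources. Taking it directly in \eqref{eq:pi} avoids those expressions and removes the restriction. The relevant channel and source factors, introduced in~\cite{LiPap}, are
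\begin{gather*}
    \mu_{\mathrm{sep}}\triangleq\frac{\phb+\phe-2\phb\phe}{\phb+\phe-\phb\phe},\\
    \mu_{\mathrm{mis}}\triangleq\sum_{x\in\mathcal N}v_x^2(1-v_x),\qquad
    \tau_{\mathrm{soj}}\triangleq\sum_{x\in\mathcal N}\frac{v_x^2(1-v_x)}{1-[\bQ]_{x,x}}.
\end{gather*}
Here $[\bQ]_{x,x}<1$ because the source is irreducible and $N\ge2$.

\begin{theorem}[Rare-Transmission Factorization]\label{thm:rare}
In the model of Section~\ref{sec:model}, fix any ergodic $\bQ$ with $N\ge2$ and any $\phb,\phe\in(0,1]$. Then
\begin{equation*}
    \lim_{\pa\to0^+}\bar J_\LRA=\mu_{\mathrm{sep}}\mu_{\mathrm{mis}},\qquad
    \lim_{\pa\to0^+}\bar D_\LRA=\mu_{\mathrm{sep}}\tau_{\mathrm{soj}}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:rare}.
\end{IEEEproof}

Thus, in the limit, the source affects the LRA probability only through $\mathbf v$, and the persistence only through $\mathbf v$ and the diagonal of $\bQ$. This explains the numerical agreement reported for random sources in~\cite[Fig.~2]{LiPap}.

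\section{Conclusion}
We derived the joint stationary distribution and the LRA metrics of~\cite{LiPap} from three one-step recursions and one contraction lemma, and extended the rare-transmission factorization to all finite ergodic sources with at least two states. The argument relies on ZOH reconstruction and on reception outcomes that are independent across slots and independent of the source, with positive update probabilities. It does not cover state-dependent transmission or an eavesdropper that performs inference from the source model.

\appendices

\section{Proof of Theorem~\ref{thm:stationary}}\label{app:stationary}
Fix $a,b\in\mathcal N$, and let $\bdel_y$ be the unit row vector at $y\in\mathcal N$. Define three row vectors, indexed by the source state $x$:
\begin{align*}
    [\mathbf f_t]_x&\triangleq\Pr[X_t=x,\,\hat X_t^{\mathrm b}=a],\\
    [\mathbf g_t]_x&\triangleq\Pr[X_t=x,\,\hat X_t^{\mathrm e}=b],\\
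    [\mathbf h_t]_x&\triangleq\Pr[X_t=x,\,\hat X_t^{\mathrm b}=a,\,\hat X_t^{\mathrm e}=b].
\end{align*}

\subsubsection{One Receiver}
Bob holds $a$ in slot $t+1$ exactly when he does not update and already held $a$, or he updates and $X_{t+1}=a$. By \eqref{eq:step},
\begin{equation}
    \mathbf f_{t+1}=(1-\pb)\,\mathbf f_t\bQ+\pb\Pr[X_{t+1}=a]\,\bdel_a.
    \label{eq:one}
\end{equation}
Since $\pb>0$ and $\Pr[X_{t+1}=a]\to v_a$, Lemma~\ref{lem:contraction} applies. The same holds for Eve, so
\begin{equation}
    \mathbf f_t\to\pb v_a\bdel_a\bG_{\mathrm b},\qquad
    \mathbf g_t\to\pe v_b\bdel_b\bG_{\mathrm e}.
    \label{eq:marginals}
\end{equation}

\subsubsection{Two Receivers}
Splitting on the outcome $U_{t+1}$ in the same way gives
\begin{equation}
\begin{aligned}
    \mathbf h_{t+1}={}&\lambda_{00}\,\mathbf h_t\bQ
    +\lambda_{11}\ind\{a=b\}\Pr[X_{t+1}=a]\,\bdel_a\\
    &+\lambda_{10}[\mathbf g_t\bQ]_a\,\bdel_a
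    +\lambda_{01}[\mathbf f_t\bQ]_b\,\bdel_b.
\end{aligned}
\label{eq:two}
\end{equation}
Indeed, if neither receiver updates, they must already hold $(a,b)$. If both update, we need $X_{t+1}=a=b$. If only Bob updates, we need $X_{t+1}=a$ and $\hat X_t^{\mathrm e}=b$, an event of probability $[\mathbf g_t\bQ]_a$. The last term is symmetric.

By \eqref{eq:marginals},
\begin{equation*}
    [\mathbf g_t\bQ]_a\to\pe v_b[\bQ\bG_{\mathrm e}]_{b,a},\quad
    [\mathbf f_t\bQ]_b\to\pb v_a[\bQ\bG_{\mathrm b}]_{a,b}.
\end{equation*}
So the last three terms of \eqref{eq:two} converge. Lemma~\ref{lem:contraction} with $\bM=\lambda_{00}\bQ$ shows that $\mathbf h_t$ tends to the sum of their limits multiplied on the right by $\bG_0$. Coordinate $x$ of that vector is \eqref{eq:pi}.

The limit is the same for every initial state, so every row of $\bP^n$ tends to $\pi$. Hence $\pi$ is stationary, and no other distribution is. If $\pi(\mathbf s)>0$, then $[\bP^n]_{\mathbf s',\mathbf s}>0$ for all $\mathbf s'$ and all large $n$. Thus $\mathbf s$ lies in every recurrent class and has period one, which proves the last claim.

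\section{Proof of Theorem~\ref{thm:metrics}}\label{app:metrics}
It suffices to find the limits of the expectations, since their time averages then have the same limits. Theorem~\ref{thm:stationary} gives $\mathbb E[J_\LRA[t]]=\Pr[S_t\in\mathcal S_\LRA]\to\mathbf 1^\T\bpi_\LRA$, which proves \eqref{eq:J}.

Next, define row vectors indexed by $\mathbf s\in\mathcal S_\LRA$:
\begin{equation*}
    [\mathbf d_t]_{\mathbf s}\triangleq\mathbb E\bigl[D_\LRA[t]\,\ind\{S_t=\mathbf s\}\bigr],\quad
    [\mathbf u_t]_{\mathbf s}\triangleq\Pr[S_{t+1}=\mathbf s].
\end{equation*}
The run length $D_\LRA[t]$ is a function of $S_1,\ldots,S_t$. So \eqref{eq:run} and the Markov property give $[\mathbf d_{t+1}]_{\mathbf s}=\mathbb E\bigl[D_\LRA[t]\,[\bP]_{S_t,\mathbf s}\bigr]+[\mathbf u_t]_{\mathbf s}$. Since $D_\LRA[t]=0$ unless $S_t\in\mathcal S_\LRA$, this reads
\begin{equation}
    \mathbf d_{t+1}=\mathbf d_t\bP_\LRA+\mathbf u_t.
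    \label{eq:three}
\end{equation}
As noted in~\cite{LiPap}, the row sums of $\bP_\LRA$ are at most $1-\pe<1$, because Eve is correct whenever she updates. Also, $\mathbf u_t\to\bpi_\LRA^\T$ by Theorem~\ref{thm:stationary}. Lemma~\ref{lem:contraction} now gives
\begin{equation*}
    \mathbb E[D_\LRA[t]]=\mathbf d_t\mathbf 1\to\bpi_\LRA^\T(\bI-\bP_\LRA)^{-1}\mathbf 1.
\end{equation*}
Transposing this scalar yields \eqref{eq:D}.

\section{Proof of Theorem~\ref{thm:rare}}\label{app:rare}
For $\epsilon\in(0,1]$, let
\begin{equation*}
    \bR(\epsilon)\triangleq\epsilon\bigl(\bI-(1-\epsilon)\bQ\bigr)^{-1}
    =\sum_{k=0}^\infty\epsilon(1-\epsilon)^k\bQ^k.
\end{equation*}
The weights in this series sum to one, and each tends to zero as $\epsilon\to0^+$. By \eqref{eq:source}, both $\bR(\epsilon)$ and $\bQ\bR(\epsilon)$ therefore tend to $\mathbf 1\mathbf v^\T$.

Put $\sigma\triangleq1-\lambda_{00}$. For $b\ne x$, formula \eqref{eq:pi} reads
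\begin{align*}
    \pi(x,x,b)={}&\frac{\lambda_{10}}{\sigma}\,v_b[\bQ\bR(\pe)]_{b,x}[\bR(\sigma)]_{x,x}\\
    &+\frac{\lambda_{01}}{\sigma}\,v_x[\bQ\bR(\pb)]_{x,b}[\bR(\sigma)]_{b,x}.
\end{align*}
By \eqref{eq:lambda}, the ratios $\lambda_{10}/\sigma$ and $\lambda_{01}/\sigma$ do not depend on $\pa$, and their sum is $\mu_{\mathrm{sep}}$. As $\pa\to0^+$, we have $\pb,\pe,\sigma\to0^+$, and so
\begin{equation}
    \pi(x,x,b)\to\mu_{\mathrm{sep}}\,v_x^2v_b.
    \label{eq:rare}
\end{equation}
Summing over $b\ne x$ and then over $x$ gives $\bar J_\LRA\to\mu_{\mathrm{sep}}\mu_{\mathrm{mis}}$.

If neither receiver updates, the state $(x,x,b)$ moves to $(x',x,b)$ with probability $[\bQ]_{x,x'}$, and the new state lies in $\mathcal S_\LRA$ exactly when $x'=x$. Since $\lambda_{00}\to1$, the matrix $\bP_\LRA$ tends to the diagonal matrix with entry $[\bQ]_{x,x}<1$ at $(x,x,b)$. By \eqref{eq:D}, \eqref{eq:rare}, and the continuity of matrix inversion,
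\begin{equation*}
    \bar D_\LRA\to\sum_{x\in\mathcal N}\sum_{b\ne x}\frac{\mu_{\mathrm{sep}}\,v_x^2v_b}{1-[\bQ]_{x,x}}
    =\mu_{\mathrm{sep}}\tau_{\mathrm{soj}}.
\end{equation*}

\end{document}
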